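\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\calo}{\mathcal{O}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\phil}{\phi^{\mathtt{L}}}
\newcommand{\cl}{\operatorname{cl}}

\title{On the Identifiability of Parameter Estimation-Based Observers with Generic Eigenvalues: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameter estimation-based observer (PEBO) recovers the state of a nonlinear system by identifying a constant vector. The main result of Yi, Fang and Ortega (2026) states that this vector is globally identifiable on its feasible set, for almost every choice of $n+1$ complex eigenvalues, under completeness, backward distinguishability and differential observability at one instant. We give a short, self-contained proof by showing that the feasibility constraints at two instants leave only the true parameter. The proof applies to any given trajectory, allows the original $C^1$ output transformations, and does not use the original immersion hypothesis. When that hypothesis is kept and the output transformation is $C^2$, a supplementary argument makes the exceptional set of eigenvalues independent of the trajectory.
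\end{abstract}

\noindent\textbf{Keywords:} nonlinear observer, PEBO, identifiability, generic eigenvalues

\section{Introduction}

An observer reconstructs the state of a dynamical system from its measured output. One classical design method seeks coordinates in which the dynamics are linear and driven by that output \citep{LUE,KK}. In a parameter estimation-based observer (PEBO), the derivative of the new coordinates is itself a known signal. Integrating it gives the coordinates up to a constant vector $\theta$, which remains to be identified \citep{ORT}.

\citet{YFO} developed an existence theory of PEBOs for general nonlinear systems. Their coordinates are injective for almost all eigenvalues of a design matrix, by a theorem of \citet{BA}. That theorem extends the work of \citet{AP}, which rests on a lemma of \citet{COR}. The main result of \citet{YFO}, their Proposition~3, is the global identifiability of $\theta$ on its feasible set.

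The only proof of this result known to us is the original one. It applies the injectivity theorem a second time, to the variational system, following \citet{AND}, to obtain an immersion. It then extends the rank and injectivity properties to a time interval and differentiates the left inverse of the coordinate map. This shows that a parameter fitting the data generates a plant trajectory, which is finally compared with the true one.

In this paper we replace these steps by a subtraction. A parameter that is feasible at two instants provides two states. Subtracting the two constraints shows that, for generic eigenvalues, the past output of the later state is the past output of the earlier state followed by the measured output. Outputs are smooth, so the derivatives match at the junction, and the earlier state must be the true one. The only tool needed is Coron's lemma. We prove it here, and it also yields the injectivity of the coordinates.

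The regressor, the feasible set and $\theta$ are all attached to a plant trajectory. Our Proposition~\ref{p:main} proves the result of \citet{YFO} for any given trajectory, under weaker hypotheses and with a stronger conclusion. One may also ask for a single exceptional set of eigenvalues that serves all trajectories. Proposition~\ref{p:unif} provides it under the original hypotheses when the output transformation $H$ of the design is $C^2$, as are the explicit choices in \citet{YFO}. We do not obtain this uniformity when $H$ is only $C^1$. Neither does the original argument, whose immersion step can fail at that regularity (Section~\ref{s:ex}).

\emph{Organization.} Section~\ref{s:prob} fixes the setting. Sections~\ref{s:trans} and~\ref{s:id} treat transformability and identifiability. Section~\ref{s:disc} compares the proofs, Section~\ref{s:ex} gives an example, and Section~\ref{s:concl} concludes. The appendices serve only for Proposition~\ref{p:unif}.

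\emph{Notation.} The solution of $\dot x=f(x,t)$ that equals $a$ at time $t$ is $s\mapsto X(a,t;s)$. For a function $F(x,t)$ we put $D_fF:=\partial_tF+(\partial_xF)f$. We write $\C_{<0}$ for the open left half-plane, $\mathbb S^n$ for the unit sphere of $\R^{n+1}$, and $\bl=(\lambda_1,\dots,\lambda_{n+1})$. We identify $\C^m$ with $\R^{2m}$. The terms ``null'' and ``almost all'' refer to Lebesgue measure.

\section{Problem Formulation}
\label{s:prob}

The plant is
\begin{equation}
\label{e:sys}
\dot x=f(x,t),\qquad y=h(x),\qquad x\in\R^n,\quad y\in\R^p,\quad t\ge0,
\end{equation}
with $f$ and $h$ smooth. Put $Y(a,t;s):=h(X(a,t;s))$. The derivatives of orders $0,\dots,k$ of $Y(a,t;\cdot)$ at $s=t$ form the observability map
\[
\calo_k(a,t):=\big(h,\,D_fh,\,\dots,\,D_f^kh\big)(a,t).
\]
The assumptions and the observer below are those of \citet{YFO}.

\begin{assumption}
\label{a:1}
The plant is forward complete, and the trajectories $x(\cdot)$ to be estimated stay in a bounded open set $\calx\subset\R^n$.
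\end{assumption}

\begin{assumption}
\label{a:2}
There is $t_\star>0$ such that, for $t\ge t_\star$ and $a,b\in\calx$, the equality $Y(a,t;\cdot)=Y(b,t;\cdot)$ on $[t-t_\star,t]$ implies $a=b$.
\end{assumption}

\begin{assumption}
\label{a:3}
For $a\in\calx$ and $t\ge0$, the solution $X(a,t;\cdot)$ exists on $[0,t]$.
\end{assumption}

\subsection{Background Material on PEBO}

The designer selects $\bl\in\C_{<0}^{n+1}$ and an output transformation $H$.

\begin{condition}
\label{c:1}
The map $H:\R^p\times[0,\infty)\to\R^p$ is $C^1$, and each $H(\cdot,t)$ is a diffeomorphism.
\end{condition}

Let $A:=I_p\otimes\operatorname{diag}(\lambda_1,\dots,\lambda_{n+1})$ and $B:=I_p\otimes\mathbf 1_{n+1}$, where $\mathbf 1_{n+1}$ is the column of ones. Denote the transformed outputs by
\[
U(a,t;s):=H(Y(a,t;s),s),\qquad u(s):=H(y(s),s).
\]
The coordinate map and the dynamic extension are
\begin{equation}
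\label{e:pebo}
\phi(a,t):=\int_0^te^{-As}B\,U(a,t;s)\,ds,\qquad
\dot\zeta=e^{-At}B\,u(t),\quad \zeta(t_0)=\zeta_0,
\end{equation}
with values in $\C^{p(n+1)}$. The map $\phi$ is $C^1$ because $U$ is. For $a\in\calx$ and $\tau$ near $t$, the flow property gives $\phi(X(a,t;\tau),\tau)=\int_0^\tau e^{-As}BU(a,t;s)\,ds$. Differentiating at $\tau=t$, we get
\begin{equation}
\label{e:pde}
D_f\phi(a,t)=e^{-At}B\,H(h(a),t).
\end{equation}
Hence $\theta:=\phi(x(t),t)-\zeta(t)$ is constant for $t\ge t_0$. If $\phi(\cdot,t)$ is injective on $\calx$, with left inverse $\phil(\cdot,t)$, then $\theta$ satisfies the regression equation
\begin{equation}
\label{e:reg}
y(t)=\Phi(\theta,t),\qquad \Phi(\vartheta,t):=h\big(\phil(\zeta(t)+\vartheta,t)\big).
\end{equation}

\subsection{Summary of the Problem Setting}

Fix $t_c>\max\{t_0,t_\star\}$. The feasible sets at an instant $\tau$ and over an interval $[t_c,t]$ are
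\[
\Omega_\tau:=\{\vartheta:\ \zeta(\tau)+\vartheta\in\phi(\calx,\tau)\},\qquad
\Theta(t):=\bigcap_{\tau\in[t_c,t]}\Omega_\tau .
\]
They all contain $\theta$. Two properties have to be established.
\begin{itemize}
\item[\bf C1] \emph{Transformability:} $\phi(\cdot,t)$ is injective on $\calx$ for all $t>t_\star$.
\item[\bf C2] \emph{Global identifiability:} for every $t>t_c$, distinct elements $\vartheta\in\Theta(t)$ give distinct functions $\Phi(\vartheta,\cdot)$ on $[t_c,t]$, and $\theta$ is the unique minimizer over $\Theta(t)$ of
\[
J(\vartheta):=\int_{t_c}^t|y(\tau)-\Phi(\vartheta,\tau)|^2\,d\tau .
\]
\end{itemize}
Proposition~3 of \citet{YFO} asserts {\bf C2} for almost all $\bl$, under Assumptions~\ref{a:1}--\ref{a:3} and Condition~\ref{c:1}, when $\calo_k(\cdot,t_c)$ is an injective immersion on $\cl(\calx)$ for some $k$.

\section{Transformability to Canonical Form}
\label{s:trans}

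Up to the order of its entries, $\phi(a,t)$ lists the values at $\lambda_1,\dots,\lambda_{n+1}$ of the Laplace transform
\[
L(\lambda;a,t):=\int_0^te^{-\lambda s}\,U(a,t;s)\,ds,
\]
which is $C^1$ in $(\lambda,a,t)$.

\subsection{Generic Eigenvalues}

The next lemma is that of \citet{COR}, combined with uniqueness of the Laplace transform as in \citet{AP}. We include its proof so that nothing rests on a citation. The term $c_w$ is zero except in Appendix~\ref{app:a}.

\begin{lemma}
\label{l:gen}
Let $M$ be a $C^1$ submanifold of a Euclidean space, with $\dim M\le 2n+1$. For each $w\in M$ let $t_w>0$, let $c_w\in\R^q$, and let $v_w:[0,t_w]\to\R^q$ be piecewise continuous. Suppose that
\[
g(\lambda,w):=\int_0^{t_w}e^{-\lambda s}v_w(s)\,ds+e^{-\lambda t_w}c_w
\]
is $C^1$ on $\C\times M$. Then there is a null set $\mathcal E\subset\C^{n+1}$ such that, for all $\bl\notin\mathcal E$ and all $w\in M$,
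\[
g(\lambda_1,w)=\dots=g(\lambda_{n+1},w)=0
\quad\Longrightarrow\quad
c_w=0,\ \text{ and $v_w=0$ wherever it is continuous.}
\]
\end{lemma}

\begin{proof}
Treating the components separately, we may take $q=1$. The function $g$ is entire in $\lambda$, and by Cauchy's integral formula all its $\lambda$-derivatives are $C^1$ on $\C\times M$.

Suppose that $g(\cdot,w)$ vanishes at every $\lambda_i$ but not identically. Its zeros have finite order, so $(\bl,w)$ lies in one of the countably many sets
\[
Z_r:=\big\{(\bl,w):\ \partial_\lambda^{r_i}g(\lambda_i,w)=0\ne\partial_\lambda^{r_i+1}g(\lambda_i,w)\ \text{ for all } i\big\},
\qquad r\in\mathbb Z_{\ge0}^{n+1}.
\]
By the implicit function theorem, $Z_r$ is locally the graph of a $C^1$ map $w\mapsto\bl$, and countably many such graphs cover it. These maps have null images because $\dim M<2n+2$. Let $\mathcal E$ be the union of all the images.

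For $\bl\notin\mathcal E$, the $n+1$ equations therefore force $g(\cdot,w)\equiv0$. Taking $\lambda\in(2\pi\mathrm i/t_w)\mathbb Z$ shows that every Fourier coefficient of $v_w$ equals $-c_w/t_w$. Fourier coefficients tend to zero, so $c_w=0$, and then $v_w=0$ almost everywhere.
\end{proof}

\subsection{Left Invertibility}

The lemma gives at once the known injectivity result \citep{BA,YFO}.

\begin{proposition}
\label{p:inj}
Under Assumptions~\ref{a:1}--\ref{a:3} and Condition~\ref{c:1}, property {\bf C1} holds for almost all $\bl\in\C_{<0}^{n+1}$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{l:gen} to $g=L(\lambda;a,t)-L(\lambda;b,t)$, with $w=(a,b,t)\in\calx^2\times(t_\star,\infty)$. For $\bl\notin\mathcal E$, the equality $\phi(a,t)=\phi(b,t)$ gives $U(a,t;\cdot)=U(b,t;\cdot)$ on $[0,t]$. Condition~\ref{c:1} and Assumption~\ref{a:2} then give $a=b$.
\end{proof}

\section{Parameter Identifiability}
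\label{s:id}

\subsection{Global Identifiability from Two Instants}

The main result follows from the same lemma, with the two states now taken at different times.

\begin{proposition}
\label{p:main}
Let Assumptions~\ref{a:1}--\ref{a:3} and Condition~\ref{c:1} hold, and let $x(\cdot)$ be a trajectory of \eqref{e:sys} in $\calx$. Suppose that $\calo_k(\cdot,t_c)$ is injective on $\calx$ for some $k$ and some $t_c>\max\{t_0,t_\star\}$. Then, for almost all $\bl\in\C_{<0}^{n+1}$, for every $\zeta_0$ and every $t>t_c$,
\begin{equation}
\label{e:single}
\Theta(t)=\Omega_{t_c}\cap\Omega_t=\{\theta\}.
\end{equation}
In particular, {\bf C1} and {\bf C2} hold for almost all $\bl$.
\end{proposition}

\begin{proof}
For $w=(a,b,t)\in\calx^2\times(t_c,\infty)$, consider the $C^1$ function
\begin{equation}
\label{e:g}
g(\lambda,w):=L(\lambda;b,t)-L(\lambda;a,t_c)-\int_{t_c}^te^{-\lambda s}u(s)\,ds .
\end{equation}
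It has the form required in Lemma~\ref{l:gen}, with $t_w=t$, $c_w=0$ and
\[
v_w(s)=
\begin{cases}
U(b,t;s)-U(a,t_c;s), & 0\le s<t_c,\\
U(b,t;s)-u(s), & t_c\le s\le t .
\end{cases}
\]
Take $\bl$ outside the resulting null set and that of Proposition~\ref{p:inj}.

Let $\vartheta\in\Omega_{t_c}\cap\Omega_t$. There are $a,b\in\calx$ with
\[
\phi(a,t_c)=\zeta(t_c)+\vartheta,\qquad \phi(b,t)=\zeta(t)+\vartheta .
\]
Subtracting and using \eqref{e:pebo}, we get $g(\lambda_i,w)=0$ for every $i$. By the lemma and the injectivity of $H(\cdot,s)$,
\[
Y(b,t;s)=
\begin{cases}
Y(a,t_c;s), & 0\le s<t_c,\\
y(s), & t_c<s\le t .
\end{cases}
\]
The left-hand side is smooth in $s$. Its derivatives of orders $0,\dots,k$ at $t_c$ form $\calo_k(a,t_c)$ when computed from the left, and $\calo_k(x(t_c),t_c)$ when computed from the right. Hence $a=x(t_c)$, and so $\vartheta=\phi(x(t_c),t_c)-\zeta(t_c)=\theta$.

Since $\theta\in\Theta(t)\subseteq\Omega_{t_c}\cap\Omega_t$, this proves \eqref{e:single}. Both assertions of {\bf C2} follow, with $J(\theta)=0$ by \eqref{e:reg}.
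\end{proof}

\subsection{Remarks}

\noindent{\bf R1} The proof uses no rank condition, no compactness of $\cl(\calx)$ and no regularity of $\phil$. The solution through $(b,t)$ may leave $\calx$ in backward time, since injectivity of $\calo_k(\cdot,t_c)$ is applied only to $a$ and $x(t_c)$.

\medskip
\noindent{\bf R2} The measurements enter the constraint $\vartheta\in\Theta(t)$ through $\zeta$. By \eqref{e:single}, this constraint alone determines $\theta$, and the cost $J$ plays no part in uniqueness. This is a statement about exact data. It does not address the unconstrained problem obtained by extending $\phil$.

\medskip
\noindent{\bf R3} The null set in Proposition~\ref{p:main} may depend on the trajectory, through $u$ in \eqref{e:g}. Eigenvalues drawn from a probability density, independently of the initial state, thus succeed with probability one whatever that state is.

\subsection{Uniformity with Respect to the Trajectory}

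With the immersion hypothesis of \citet{YFO} and a $C^2$ output transformation, the dependence in {\bf R3} disappears.

\begin{proposition}
\label{p:unif}
Let Assumptions~\ref{a:1}--\ref{a:3} and Condition~\ref{c:1} hold, with $H$ of class $C^2$. Suppose that $\calo_k(\cdot,t_c)$ is an injective immersion on $\cl(\calx)$ for some $k$ and some $t_c>\max\{t_0,t_\star\}$. Then, for all $\bl\in\C_{<0}^{n+1}$ outside a single null set, $\Theta(t)=\{\theta\}$ for every trajectory in $\calx$, every $\zeta_0$ and every $t>t_c$, and {\bf C1} and {\bf C2} hold.
\end{proposition}

The proof is in Appendix~\ref{app:a}.

\section{Discussion}
\label{s:disc}

\noindent{\bf D1} The construction \eqref{e:pebo}, Lemma~\ref{l:gen} and Proposition~\ref{p:inj} come from the works cited above. The new step is to apply the lemma to \eqref{e:g}, which compares a plant output with a concatenation of two outputs. It removes the variational system, the immersion property of $\phi$, the stability of embeddings, the differentiation of $\phil$, and the separate analysis of $J$.

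\medskip
\noindent{\bf D2} The proof of Proposition~\ref{p:unif} retains two ideas from the original argument: generic injectivity of a linearization, due to \citet{AND}, and stability of embeddings. It avoids the left inverse by differentiating along secants of a level set. The extra term $c_w$ in Lemma~\ref{l:gen} makes feasibility imply that the data are fitted, so the cost is again not needed.

\medskip
\noindent{\bf D3} \citet{YFO} also give a Gramian criterion for local identifiability. That separate result is neither used nor reproved here.

\section{Example}
\label{s:ex}

Consider $\dot x=0$, $y=x$ on $\calx=(-1,2)$, with $t_0=0$, $t_\star=1$ and $t_c=2\pi$. Assumptions~\ref{a:1}--\ref{a:3} hold, and $\calo_1(a,t)=(a,0)$ is an injective immersion.

For $H(y,t)=y$ we have $\phi(a,t)=a\,d(t)$, where $d_i(t)=(1-e^{-\lambda_it})/\lambda_i$ for $i=1,2$. Thus $\Omega_t=\theta+(\calx-x)\,d(t)$ is a real segment through $\theta$ in $\C^2$. Two such segments meet only at $\theta$ unless they are parallel, which illustrates \eqref{e:single}.

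The same plant shows that Condition~\ref{c:1} does not make $\phi(\cdot,t_c)$ an immersion for almost all $\bl$, as the proof in \citet[Appendix~A]{YFO} requires. For $\alpha\in\R^4$ put
\[
m_\alpha(s):=1+\alpha_1\cos s+\alpha_2\sin s+\alpha_3\cos2s+\alpha_4\sin2s .
\]
The equations $\int_0^{2\pi}e^{-\lambda_is}m_\alpha(s)\,ds=0$, $i=1,2$, form a real $4\times4$ linear system for $\alpha$. At $\bl=(\mathrm i,2\mathrm i)$ they read $\alpha_1-\mathrm i\alpha_2=\alpha_3-\mathrm i\alpha_4=0$, a nonsingular system with solution zero. On some nearby closed four-dimensional cube $Q\subset\C_{<0}^2$ there is therefore a continuous solution $\alpha(\bl)$ with $m_{\alpha(\bl)}\ge1/2$.

Let $\gamma:\R\to Q$ be a continuous Peano curve with $\gamma([0,1])=Q$, and define
\[
H(y,s):=\int_0^y m_{\alpha(\gamma(r))}(s)\,dr .
\]
This function is $C^1$ and $\partial_yH\ge1/2$, so Condition~\ref{c:1} holds. Every $\bl\in Q$ equals $\gamma(a)$ for some $a\in[0,1]$, and then
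\[
\partial_a\phi_i(a,2\pi)=\int_0^{2\pi}e^{-\lambda_is}m_{\alpha(\bl)}(s)\,ds=0,\qquad i=1,2 .
\]
The immersion property thus fails on a set of eigenvalues of positive measure. Proposition~\ref{p:main} still applies to this $H$.

\section{Conclusion}
\label{s:concl}

Under the hypotheses of \citet{YFO}, for any given trajectory and almost all eigenvalues, two feasibility constraints determine the PEBO parameter. Transformability and identifiability then follow from one lemma. We leave two questions open.
\begin{itemize}
\item[\bf P1] Does Proposition~\ref{p:unif} hold when $H$ is only $C^1$?
\item[\bf P2] How accurately do the two constraints determine $\theta$ when the output is noisy?
\end{itemize}

\appendix

\section{Proof of Proposition~\ref{p:unif}}
\label{app:a}

By Lemma~\ref{l:stab} below, $\calo_k(\cdot,\tau)$ is an injective immersion on $\calx$ for all $\tau$ in some interval $I=(t_c,t_c+\varepsilon)$.

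\medskip
(i) We first show that, for almost all $\bl$, for all $(a,\tau)\in\calx\times I$, $\xi\in\R^n$ and $c\in\R^p$,
\begin{equation}
\label{e:lin}
\partial_a\phi(a,\tau)\,\xi+e^{-A\tau}Bc=0\quad\Longrightarrow\quad \xi=0,\ \ c=0 .
\end{equation}
For each output component $j$, apply Lemma~\ref{l:gen} to
\[
g=\partial_aL_j(\lambda;a,\tau)\,\xi+e^{-\lambda\tau}c_j,\qquad
w=(a,\tau,(\xi,c_j))\in\calx\times I\times\mathbb S^n .
\]
This manifold has dimension $2n+1$, and $g$ is $C^1$ because $H$ is $C^2$. By homogeneity, the conclusion of the lemma extends to all $(\xi,c_j)\in\R^{n+1}$. Outside $p$ null sets, the equation in \eqref{e:lin} thus gives $c=0$ and $\partial_aU(a,\tau;\cdot)\xi=0$ on $[0,\tau]$. As $\partial_yH$ is invertible, $\partial_aY(a,\tau;\cdot)\xi=0$ on $[0,\tau]$. Differentiating up to $k$ times at $s=\tau$ gives $\partial_a\calo_k(a,\tau)\xi=0$, so $\xi=0$.

Fix $\bl$ for which \eqref{e:lin} and {\bf C1} hold. Neither property involves the trajectory.

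\medskip
(ii) Take any trajectory in $\calx$, any $\zeta_0$, any $t>t_c$ and any $\vartheta\in\Theta(t)$. The set
\[
S:=\{(a,\tau)\in\calx\times I:\ \phi(a,\tau)=\zeta(\tau)+\vartheta\}
\]
has a point for every $\tau\in I\cap[t_c,t]$, so it is uncountable. Remove from $S$ every open ball of rational center and radius that meets $S$ in an at most countable set (the Cantor--Bendixson argument). Only countably many points are lost, and the remainder $\Gamma$ is nonempty and has no isolated point.

At $(a,\tau)\in\Gamma$, let $(\eta,\sigma)\in\mathbb S^n$ be a limit of unit secants from $(a,\tau)$ to points of $\Gamma$ approaching it. Every $C^1$ function on $\calx\times I$ that vanishes on $\Gamma$ has zero derivative at $(a,\tau)$ in this direction. For the function $\phi-\zeta-\vartheta$, by \eqref{e:pebo} and \eqref{e:pde}, this says
\[
\partial_a\phi(a,\tau)\,[\eta-\sigma f(a,\tau)]
+\sigma e^{-A\tau}B\,[H(h(a),\tau)-H(y(\tau),\tau)]=0 .
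\]
From \eqref{e:lin} we get $\eta=\sigma f(a,\tau)$, hence $\sigma\ne0$, and then $h(a)=y(\tau)$.

So $h-y$ vanishes on $\Gamma$. Moreover, since $(\eta,\sigma)=\sigma(f,1)$, whenever a $C^1$ function $F$ vanishes on $\Gamma$, so does $D_fF$. By induction, $D_f^jh(a,\tau)=y^{(j)}(\tau)$ on $\Gamma$ for $j=0,\dots,k$. At any point of $\Gamma$ we therefore have $\calo_k(a,\tau)=\calo_k(x(\tau),\tau)$. Thus $a=x(\tau)$ and $\vartheta=\theta$. This proves $\Theta(t)=\{\theta\}$, and {\bf C2} follows. \hfill$\square$

\section{Auxiliary Lemma}

The following form of the stability of embeddings is standard \citep{GP}.

\begin{lemma}
\label{l:stab}
Let $\calx$ be bounded. If $\calo_k(\cdot,t_c)$ is an injective immersion on $\cl(\calx)$, then so is $\calo_k(\cdot,\tau)$ for all $\tau$ near $t_c$.
\end{lemma}

\begin{proof}
Full column rank persists by compactness. Suppose that $\calo_k(a_j,\tau_j)=\calo_k(b_j,\tau_j)$, with $a_j\ne b_j$ in $\cl(\calx)$ and $\tau_j\to t_c$. Along a subsequence, $a_j\to a$, $b_j\to b$ and $(b_j-a_j)/|b_j-a_j|\to\eta\ne0$. Injectivity at $t_c$ gives $a=b$. Dividing $\calo_k(b_j,\tau_j)-\calo_k(a_j,\tau_j)=0$ by $|b_j-a_j|$ and passing to the limit gives $\partial_a\calo_k(a,t_c)\eta=0$, a contradiction.
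\end{proof}

\begin{thebibliography}{9}

\bibitem[Andrieu(2014)]{AND}
V. Andrieu. Convergence speed of nonlinear Luenberger observers. \emph{SIAM J. Control Optim.}, 52(5):2831--2856, 2014.

\bibitem[Andrieu and Praly(2006)]{AP}
V. Andrieu and L. Praly. On the existence of a Kazantzis--Kravaris/Luenberger observer. \emph{SIAM J. Control Optim.}, 45(2):432--456, 2006.

\bibitem[Bernard and Andrieu(2019)]{BA}
P. Bernard and V. Andrieu. Luenberger observers for nonautonomous nonlinear systems. \emph{IEEE Trans. Autom. Control}, 64(1):270--281, 2019.

\bibitem[Coron(1994)]{COR}
J.-M. Coron. On the stabilization of controllable and observable systems by an output feedback law. \emph{Math. Control Signals Systems}, 7:187--216, 1994.

\bibitem[Guillemin and Pollack(1974)]{GP}
V. Guillemin and A. Pollack. \emph{Differential Topology}. Prentice-Hall, 1974.

\bibitem[Kazantzis and Kravaris(1998)]{KK}
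N. Kazantzis and C. Kravaris. Nonlinear observer design using Lyapunov's auxiliary theorem. \emph{Syst. Control Lett.}, 34(5):241--247, 1998.

\bibitem[Luenberger(1964)]{LUE}
D. G. Luenberger. Observing the state of a linear system. \emph{IEEE Trans. Mil. Electron.}, 8:74--80, 1964.

\bibitem[Ortega et~al.(2015)]{ORT}
R. Ortega, A. Bobtsov, A. Pyrkin and S. Aranovskiy. A parameter estimation approach to state observation of nonlinear systems. \emph{Syst. Control Lett.}, 85:84--94, 2015.

\bibitem[Yi et~al.(2026)]{YFO}
B. Yi, L. Fang and R. Ortega. On the solvability of parameter estimation-based observers for nonlinear systems. arXiv:2603.09076, 2026.

\end{thebibliography}

\end{document}
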